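# THE DETERMINISTIC ORACLE COMPLEXITY OF THE HALF-SPACE STEP IN SUBGRADIENT EXTRAGRADIENT METHODS FOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Keywords:** Equilibrium problem, subgradient extragradient method, Lagrange multiplier, proximal oracle, lower bound, randomization.

**Abstract:** Subgradient extragradient methods solve a proximal problem, with step $\tau$, for a convex function $g$ over a set $C$. They then replace $C$ by a half-space whose normal is a Lagrange multiplier of that problem. We ask how well this half-space can be found when $C$ and the whole restriction $g|_C$ are known and $N$ calls to a value, subgradient and proximal oracle for $g$ are allowed. The error is the distance by which the half-space moves the proximal point. If the subgradient belonging to some multiplier has norm at most $G$, the optimal deterministic worst-case error over all dimensions is exactly $\tau G/(2N+1)$. If $g$ is $G$-Lipschitz, this error lies between $\tau G/(2N+5/4)$ and $\tau G/(2N+1)$, whereas a randomized method has expected error at most $2\tau GN^{-3/2}$. In the hard instances $g$ is polyhedral, $C$ is a subspace, and the dimension grows with $N$. The optimal randomized rate is left open.

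## 1 Introduction

Given a nonempty closed convex set $C$ in a real Hilbert space $H$ and a bifunction $f:H\times H\to\mathbb R$ that is convex in its second argument, the equilibrium problem [3] is to

$$\text{find } x^*\in C \text{ with } f(x^*,z)\ge0 \text{ for every } z\in C. \tag{EP}$$

The extragradient method [6, 15] treats (EP) by solving two proximal problems over $C$ in each iteration. Following Censor, Gibali and Reich [4], subgradient extragradient methods solve the second one over a half-space instead [7, 10, 17]. The version of Thang and Tuan [18, Algorithm 3.1] reads

$$\begin{cases}
w_n=(1-\alpha_n)\big(x_n+\theta_n(x_n-x_{n-1})\big),\\
y_n=\arg\min_{z\in C}\{\tau_nf(w_n,z)+\frac12\|z-w_n\|^2\},\\
v_n\in\partial f(w_n,\cdot)(y_n)\ \text{ such that }\ q_n:=w_n-y_n-\tau_nv_n\in N_C(y_n),\\
T_n=\{z:\langle q_n,z-y_n\rangle\le0\},\\
x_{n+1}=\arg\min_{z\in T_n}\{\tau_nf(y_n,z)+\frac12\|z-w_n\|^2\},
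\end{cases}\tag{SEG}$$

where $N_C$ is the normal cone, $\alpha_n\in(0,1)$, $0\le\theta_n\le\theta$, and $\tau_n$ is chosen adaptively. Their theorem gives strong convergence for pseudomonotone bifunctions of Lipschitz type under a weak semicontinuity assumption. It does not require $f(w_n,\cdot)$ to be differentiable.

The third line of (SEG) is justified in [18, Remark 3.2] by the existence of $v_n$. For a differentiable function, $v_n$ is the gradient. Otherwise an arbitrary subgradient will not do: one has to find a Lagrange multiplier $q_n$ for a problem whose solution $y_n$ is already known. When $C$ is a subspace, this amounts to computing a Hahn–Banach extension.

Dual methods treat such problems at rate $O(1/N)$ in distance [2]. Lower bounds are known for linear equations [11], for affinely constrained problems [13], and for sums whose terms have separate proximal oracles. The last result, due to Woodworth and Srebro [19], is the closest to ours. For a strongly convex sum of two nonsmooth terms, they show that the order $N^{-2}$ in objective value is optimal for deterministic and randomized methods alike.

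All these lower bounds concern the search for the primal solution. They say nothing once a solver for the constrained problem is available, and (SEG) presupposes such a solver. The following question therefore remains.

*If the subproblem over $C$ can be solved at no cost, how much work does it take to find the half-space?*

We answer it for deterministic methods, in the worst case over all dimensions. Write $g=f(w_n,\cdot)$ and $\tau=\tau_n$. We give the method all of $g|_C$ and count only its $N$ oracle calls to $g$.

- If some valid $v_n$ has norm at most $G$, the optimal error of the half-space is exactly $\tau G/(2N+1)$. An optimal method uses nothing about $g|_C$ except the point $y_n$. So the remaining primal information is worthless to deterministic methods.
- For $G$-Lipschitz $g$, the deterministic lower bound is still $\tau G/(2N+5/4)$. Moreover, no deterministic method approximates $v_n$ itself with a worst-case error smaller than the trivial bound $G$.
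- For $G$-Lipschitz $g$, a randomized method that exploits $g|_C$ has expected error at most $2\tau GN^{-3/2}$. Thus $O(\varepsilon^{-2/3})$ calls suffice for expected error $\varepsilon\tau G$, whereas deterministic methods need order $\varepsilon^{-1}$.

The lower bounds hold for monotone bifunctions that satisfy all the assumptions of [18]. They do not contradict the convergence theorem there. They limit how accurately its algorithm can be implemented.

Several tools are borrowed. The resisting oracle and the greedy choice of a coordinate come from Nemirovsky and Yudin [12], and the constant $1/(2N+1)$ is familiar from linear equations [11]. Our deterministic method averages the Peaceman–Rachford iteration [9]; see [5] for ergodic rates and [8] for the optimality of averaged reflections in another setting. The sampling step is Maurey's argument [14]. To our knowledge, the lower bound under complete primal information and the gap between deterministic and randomized methods are new.

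Section 2 fixes the model. Section 3 contains the two algorithms and the lower bound. Section 4 gives examples, including the consequence for (SEG).

## 2 Preliminaries

From now on $H$ is a Euclidean space of arbitrary finite dimension, $C\subset H$ is nonempty, closed and convex, and $g:H\to\mathbb R$ is convex. We write $P_T$ for the projection onto a nonempty closed convex set $T$, and $\nabla^0g(x)$ for the element of least norm in $\partial g(x)$. For $t>0$ put

$$\operatorname{prox}^T_{tg}(x)=\arg\min_{z\in T}\Big\{tg(z)+\frac12\|z-x\|^2\Big\},\qquad \operatorname{prox}_{tg}=\operatorname{prox}^H_{tg}.$$

An *instance* consists of $H$, $C$, $g$, a point $w\in H$ and a step $\tau>0$. Its proximal point is $y=\operatorname{prox}^C_{\tau g}(w)$.

**Definition 2.1.**

(1) A vector $v$ is *admissible* if $v\in\partial g(y)$ and $w-y-\tau v\in N_C(y)$.

(2) A *cut* is either $H$ or a closed half-space containing $C$. For $q\in N_C(y)$, we denote the cut $\{z:\langle q,z-y\rangle\le0\}$ by $T_q$.

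(3) The *defect* of a cut $T$ is $\Delta(T)=\|\operatorname{prox}^T_{\tau g}(w)-y\|$.

**Definition 2.2.** A *call* specifies a point $x\in H$, a step $t>0$ and a cut $T$. It returns

$$g(x),\qquad \nabla^0g(x),\qquad \operatorname{prox}^T_{tg}(x).$$

An *$N$-call method* receives $H$, $C$, $w$, $\tau$, the constant $G$ of Condition 3.1 below, and the entire function $g|_C$. It makes at most $N$ adaptively chosen calls and outputs a cut. All other computation is free.

In particular, every proximal problem over $C$, with any centre and any step, is free. The next lemma collects standard facts; see [1].

**Lemma 2.1.** *Let $x\in H$ and $t>0$.*

*(a) For a nonempty closed convex set $T$, we have $z=\operatorname{prox}^T_{tg}(x)$ if and only if $z\in T$ and $x-z\in t\partial g(z)+N_T(z)$.*

*(b) If $T=\{z:\langle r,z\rangle\le\gamma\}$, this holds if and only if $z\in T$ and there is $\nu\ge0$ with $z=\operatorname{prox}_{tg}(x-\nu r)$ and $\nu(\langle r,z\rangle-\gamma)=0$.*

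*(c) $\nabla^0g(x)=\lim_{t\downarrow0}(x-\operatorname{prox}_{tg}(x))/t$.*

*(d) If $g=\max_{a\in A}\langle a,\cdot\rangle$ with $A$ compact and convex, then $\partial g(0)=A$ and $\operatorname{prox}_{tg}=I-P_{tA}$.*

By (a), admissible vectors exist. Also by (a), $\Delta(T)=0$ exactly when $T\subset T_{w-y-\tau v}$ for some admissible $v$. So the defect measures how far a cut is from those prescribed by (SEG). For $f(x,z)=g(z)-g(x)$, the exact scheme gives $x_{n+1}=y_n$, and the defect is precisely the error that an inexact cut causes in $x_{n+1}$.

Let $M$ be the linear subspace parallel to the affine hull of $C$. Let $\mathcal D$ be the set of points in the relative interior of $C$ at which $g|_C$ is differentiable, with gradient $\nabla_Mg\in M$. Let $S$ be the set of limits of $\nabla_Mg(x)$ along sequences in $\mathcal D$ that tend to $y$.

**Lemma 2.2.** ([16, Theorem 25.6], applied in the affine hull of $C$) *If $p\in M$ and $g(x)\ge g(y)+\langle p,x-y\rangle$ for all $x\in C$, then $p\in\overline{\operatorname{conv}}\,S+(N_C(y)\cap M)$.*

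By Lemma 2.1(a), the vector $p=P_M(w-y)/\tau$ satisfies the hypothesis. Since $N_C(y)+M^\perp=N_C(y)$, there is a vector $s$, which can be chosen from the input of a method alone, such that

$$s\in\overline{\operatorname{conv}}\,S,\qquad \frac{w-y}{\tau}-s+M^\perp\subset N_C(y).\tag1$$

Finally, define the convex function

$$\varphi(v)=\sup_{z\in H}\{g(y)+\langle v,z-y\rangle-g(z)\}\in[0,+\infty].$$

It vanishes exactly on $\partial g(y)$. If $v\in\partial g(x)$, the supremum is attained at $z=x$.

**Lemma 2.3.** *For every $q\in N_C(y)$ and $v\in H$,*

$$\Delta(T_q)^2\le\|w-y-\tau v-q\|\,\Delta(T_q)+\tau\varphi(v).$$

*Proof:* Write $\operatorname{prox}^{T_q}_{\tau g}(w)=y+h$. Since $y\in T_q$, Lemma 2.1(a) and the definition of $\varphi$ give

$$\langle w-y-h,-h\rangle\le\tau\big(g(y)-g(y+h)\big)\le-\tau\langle v,h\rangle+\tau\varphi(v).$$

Hence $\|h\|^2\le\langle w-y-\tau v,h\rangle+\tau\varphi(v)$. Now use $\langle q,h\rangle\le0$. ∎

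## 3 Main results

We begin with the procedure behind both upper bounds.

**Algorithm 3.1.**

**Initialization:** Take an integer $k\ge0$ and vectors $\hat v,c\in H$. Put

$$K=2k+1,\qquad t=\frac\tau K,\qquad B=\frac{w-y}\tau+c-N_C(y),\qquad z_0=P_B\hat v.$$

**Step 1.** For $j=1,\dots,k$, obtain $p_j=\operatorname{prox}_{tg}(y+tz_{j-1})$ by one call and compute

$$v_j=z_{j-1}-\frac{p_j-y}{t},\qquad u_j=2v_j-z_{j-1},\qquad b_j=P_Bu_j,\qquad z_j=2b_j-u_j.$$

**Step 2.** Output $T_q$, where

$$\bar b=\frac1K\Big(z_0+2\sum_{j=1}^kb_j\Big),\qquad q=w-y+\tau c-\tau\bar b.$$

Since $\bar b\in B$, we have $q\in N_C(y)$, so the output is a cut. We consider two classes of instances, for a given $G>0$.

**Condition 3.1.**

(B1) Some admissible vector has norm at most $G$.

(B2) The function $g$ is $G$-Lipschitz on $H$.

Clearly (B2) implies (B1).

**Lemma 3.1.** *For every $v\in B$, the output of Algorithm 3.1 satisfies*

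$$\Delta(T_q)\le\frac{\tau\|\hat v-v\|}{2k+1}+2\tau\|c\|+\sqrt{2\tau\varphi(v)}.$$

*Proof:* We may assume $\varphi(v)<\infty$. Since $v_j\in\partial g(p_j)$,

$$\varphi(v)-\varphi(v_j)\ge\langle v-v_j,p_j-y\rangle=t\langle v_j-v,v_j-z_{j-1}\rangle.$$

Consequently

$$\|u_j-v\|^2-\|z_{j-1}-v\|^2=4\langle v_j-v,v_j-z_{j-1}\rangle\le\frac4t\big(\varphi(v)-\varphi(v_j)\big).$$

Since $v\in B$, we also have

$$\|z_j-v\|^2-\|u_j-v\|^2=4\langle b_j-v,b_j-u_j\rangle\le0.$$

Put $R=\|\hat v-v\|\ge\|z_0-v\|$ and $\rho=\|z_k-v\|$. Summing over $j$ gives

$$\sum_{j=1}^k\varphi(v_j)\le k\varphi(v)+\frac t4(R^2-\rho^2).$$

Let $\bar v=(v+2\sum_jv_j)/K$. By convexity of $\varphi$ and the identity $2(b_j-v_j)=z_j-z_{j-1}$,

$$\varphi(\bar v)\le\varphi(v)+\frac{\tau(R^2-\rho^2)}{2K^2},\qquad \bar b-\bar v=\frac{z_k-v}K.$$

As $w-y-\tau\bar v-q=\tau(\bar b-\bar v-c)$, Lemma 2.3 shows that $\Delta=\Delta(T_q)$ satisfies

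$$\Delta^2\le\Big(\frac{\tau\rho}K+\tau\|c\|\Big)\Delta+\tau\varphi(v)+\frac{\tau^2(R^2-\rho^2)}{2K^2}.$$

Using $\tau\rho\Delta/K\le\Delta^2/2+\tau^2\rho^2/(2K^2)$, we obtain

$$\Delta^2\le2\tau\|c\|\Delta+2\tau\varphi(v)+\frac{\tau^2R^2}{K^2},$$

which implies the assertion. ∎

We now state the lower bound. Here a method also outputs an estimate $\hat v$ of an admissible vector.

**Theorem 3.1.** *Let $d>N\ge1$ be integers and let $\delta,\beta,\tau>0$. Put*

$$X=\Big\{x\in\mathbb R^d:\sum_ix_i=0\Big\},\quad Y=\mathbb R^{3N+4},\quad H=X\oplus Y,\quad C=X,$$

$$\kappa=\Big(1-\frac Nd\Big)\Big(\frac N{\delta^2}+\frac1{\beta^2}\Big)^{-1/2},$$

*and fix any $w\in Y$. For every deterministic $N$-call method there is a maximum $g$ of $d$ linear functions with the following properties.*

*(i) On $C$ we have $g(x)=\delta\max_ix_i$, and $y=0$. The Lipschitz constant of $g$ is at most $\sqrt{(4N+1)\delta^2+\beta^2}$. There is exactly one admissible vector $v^*$, and $\|v^*\|\le\sqrt{4N\delta^2+\beta^2}$.*

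*(ii) The output $(T,\hat v)$ of the method satisfies $\Delta(T)\ge\tau\kappa$ and $\|\hat v-v^*\|\ge(1-N/d)\beta$.*

*(iii) Every call $(x,t,T')$ made by the method satisfies $\|\operatorname{prox}^{T'}_{tg}(x)\|\ge t\kappa-\|P_Cx\|$.*

*Proof:* Let $\xi_i\in X$ be the projection of the $i$th coordinate vector of $\mathbb R^d$ onto $X$. Then $\langle\xi_i,x\rangle=x_i$ for $x\in X$, and $\langle\xi_i,\xi_j\rangle=\mathbf 1_{i=j}-1/d$.

For a permutation $\pi$ of $\{1,\dots,d\}$ and orthonormal vectors $e_1,\dots,e_{N+1}\in Y$, define

$$h_j=\begin{cases}2\delta(e_1+\dots+e_{j-1})+\delta e_j,&j\le N,\\ 2\delta(e_1+\dots+e_N)+\beta e_{N+1},&j>N,\end{cases}\qquad a_j=\delta\xi_{\pi(j)}+h_j.$$

Set

$$A_k=\operatorname{conv}\{a_1,\dots,a_k\},\qquad g_k=\max_{j\le k}\langle a_j,\cdot\rangle,\qquad A=A_d,\qquad g=g_d.$$

Every cut has the form $\{z:\langle r,z\rangle\le\gamma\}$ with $r\in Y$ and $\gamma\ge0$, because it contains the subspace $X$. We call $r$ its normal, taking $r=0$ for $H$.

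**Claim 1.** Assertion (i) holds for every choice of $\pi$ and $e_1,\dots,e_{N+1}$. In particular, the input of the method does not depend on this choice.

For $x\in X$ we have $\langle a_j,x\rangle=\delta x_{\pi(j)}$, so $g(x)=\delta\max_ix_i\ge0$. Since $w\perp X$, it follows that $y=0$. The bound on the Lipschitz constant follows from $\|\xi_i\|\le1$ and $\|h_j\|^2\le4N\delta^2+\beta^2$.

As $N_C(0)=Y$, the admissible vectors are the points of $A\cap Y$. For a convex combination $a=\sum_j\omega_ja_j$,

$$\|P_Xa\|^2=\delta^2\sum_{j=1}^d\Big(\omega_j-\frac1d\Big)^2.\tag2$$

Hence the only admissible vector is $v^*=\frac1d\sum_jh_j$, and its norm is bounded as stated.

**Claim 2.** Let $k\le N$, and let $x\in H$ satisfy $\langle a_l-a_k,x\rangle\le0$ for all $l>k$. Then $g(x)=g_k(x)$, and $\operatorname{prox}_{tg}(x)=\operatorname{prox}_{tg_k}(x)$ for all $t>0$.

The first equality is immediate. For the second, let $j\le k<l$. Then

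$$h_l-h_k\in\delta e_k+\operatorname{span}\{e_{k+1},\dots,e_{N+1}\},\tag3$$

so $\langle h_l-h_k,h_j\rangle=\delta^2\mathbf 1_{j=k}$. On the other hand, $\langle\xi_{\pi(l)}-\xi_{\pi(k)},\xi_{\pi(j)}\rangle=-\mathbf 1_{j=k}$. The two contributions cancel:

$$\langle a_l-a_k,a_j\rangle=0\qquad(j\le k<l).\tag4$$

Let $p=P_{tA_k}x$. For $l>k$, (4) gives $\langle p,a_l-a_k\rangle=0$, and therefore

$$\langle x-p,ta_l-p\rangle=\langle x-p,ta_k-p\rangle+t\langle x,a_l-a_k\rangle\le0.$$

For $l\le k$, the inequality $\langle x-p,ta_l-p\rangle\le0$ holds by the definition of $p$. Thus $p=P_{tA}x$, and Lemma 2.1(d) proves the claim.

**Claim 3.** One can choose $\pi$ and $e_1,\dots,e_{N+1}$ so that, when the method is run on $g$, the vector $e_{N+1}$ is orthogonal to $w$, to $\hat v$, to all query points, and to the normals of all queried cuts and of the output cut.

We may assume that exactly $N$ calls are made. Let the $k$th call be $(x^k,t_k,T^k)$, and let $r^k$ be the normal of $T^k$. On receiving it, proceed as follows.

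- Choose $\pi(k)$ to maximize $(P_Xx^k)_i$ among the indices $i$ not yet used.
- Choose a unit vector $e_k\in Y$ orthogonal to $e_1,\dots,e_{k-1}$ and to $P_Yx^j$ and $r^j$ for all $j\le k$.
- Answer the call using $g_k$, which is now determined.

After the method has produced its output, complete $\pi$ arbitrarily. Choose a unit vector $e_{N+1}\in Y$ orthogonal to $e_1,\dots,e_N$, to all $P_Yx^j$ and $r^j$, to $w$, to $P_Y\hat v$, and to the normal of $T$. These are $3N+3$ conditions, so all the choices are possible.

It remains to check that the answers were correct for $g$. By (3) and the construction, for $l>k$ and every real $\nu$,

$$\langle a_l-a_k,x^k-\nu r^k\rangle=\delta\big((P_Xx^k)_{\pi(l)}-(P_Xx^k)_{\pi(k)}\big)\le0.$$

By Claim 2, $g(x^k)=g_k(x^k)$, and

$$\operatorname{prox}_{tg}(x^k-\nu r^k)=\operatorname{prox}_{tg_k}(x^k-\nu r^k)\qquad\text{for all }t>0,\ \nu\in\mathbb R.$$

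Lemma 2.1(b) now shows that the proximal points over $T^k$ coincide. Lemma 2.1(c) shows that $\nabla^0g(x^k)=\nabla^0g_k(x^k)$. Since the method is deterministic, its run on $g$ is the run just described.

**Claim 4.** If $z\in Y$ and $z\perp e_{N+1}$, then $\operatorname{dist}(z,tA)\ge t\kappa$ for every $t>0$.

By scaling, we may take $t=1$. Let $a=\sum_j\omega_ja_j\in A$ and $\Omega=\sum_{j>N}\omega_j$. From (2) and $\langle a,e_{N+1}\rangle=\beta\Omega$, we get

$$\|a-z\|^2\ge\delta^2\sum_{j\le N}\Big(\omega_j-\frac1d\Big)^2+\beta^2\Omega^2.$$

The Cauchy–Schwarz inequality then yields

$$1-\frac Nd=\sum_{j\le N}\Big(\omega_j-\frac1d\Big)+\Omega\le\Big(\frac N{\delta^2}+\frac1{\beta^2}\Big)^{1/2}\|a-z\|,$$

which is the claim.

To finish, suppose that a point $x$ and the normal $r$ of a cut $T'$ are both orthogonal to $e_{N+1}$. By Lemma 2.1(b), (d) and Claim 4, there is $\nu\ge0$ such that

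$$\|\operatorname{prox}^{T'}_{tg}(x)\|=\operatorname{dist}(x-\nu r,tA)\ge t\kappa-\|P_Xx\|.$$

With Claim 3, this proves (iii). Taking $(x,t,T')=(w,\tau,T)$ gives $\Delta(T)\ge\tau\kappa$. Finally,

$$\|\hat v-v^*\|\ge\langle v^*-\hat v,e_{N+1}\rangle=(1-N/d)\beta.\qquad∎$$

Let $\mathcal E_N^{(1)}$ be the infimum, over deterministic $N$-call methods, of the supremum of $\Delta(T)/(\tau G)$ over all instances, in all dimensions, that satisfy (B1). Define $\mathcal E_N^{(2)}$ in the same way with (B2).

**Theorem 3.2.** *For every $N\ge1$,*

$$\mathcal E_N^{(1)}=\frac1{2N+1},\qquad\frac1{2N+5/4}\le\mathcal E_N^{(2)}\le\frac1{2N+1}.$$

*Under (B2), already in dimension $5N+3$, every deterministic $N$-call method has defect at least $\tau G/(4N+3)$ on some instance. Moreover, for each such method and each $G'<G$, there is an instance satisfying (B2) on which $\hat v$ is at distance at least $G'$ from every admissible vector.*

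*Proof:* Run Algorithm 3.1 with $k=N$ and $\hat v=c=0$. An admissible $v$ with $\|v\|\le G$ belongs to $B$ and has $\varphi(v)=0$. Lemma 3.1 therefore gives both upper bounds.

For the lower bounds, apply Theorem 3.1 with

$$\delta^2=\frac{G^2}{4N+2},\qquad\beta^2=\frac{G^2}{2N+1}.$$

Then $4N\delta^2+\beta^2=G^2$, so (B1) holds, and $\kappa=(1-N/d)G/(2N+1)$. Letting $d\to\infty$ determines $\mathcal E_N^{(1)}$.

To obtain (B2), divide $\delta$ and $\beta$ by $\sqrt{1+1/(4N+2)}$. Since $(2N+1)\sqrt{1+1/(4N+2)}\le2N+5/4$, we now have

$$\kappa\ge\Big(1-\frac Nd\Big)\frac G{2N+5/4}.\tag5$$

Letting $d\to\infty$ bounds $\mathcal E_N^{(2)}$ from below. The choice $d=2N$ gives the statement in dimension $5N+3$.

For the last assertion, take $G'<\beta<G$, then $\delta$ small and $d$ large. ∎

**Remark 3.1.**

1. The optimal method uses only $y$, the cone $N_C(y)$ and unconstrained proximal points. Knowing $g|_C$, and having values, subgradients and half-space proximal points, does not improve $\mathcal E_N^{(1)}$ at all.
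2. The proof of Theorem 3.1 uses only $\dim Y\ge3N+4$. The lower bounds therefore hold in every infinite-dimensional Hilbert space as well.
3. In this model the hard instances must be nonsmooth and have $\operatorname{int}C=\emptyset$. If $g$ is differentiable at $y$, one call gives the admissible vector. If $\operatorname{int}C\ne\emptyset$, then $M=H$ and $S\subset\partial g(y)$, so the vector $s$ in (1) is admissible and no call is needed.

The primal information becomes useful when the method may randomize. It allows the method to write $s$ approximately as an average of gradients of $g|_C$, and to sample from that average.

**Algorithm 3.2.**

**Initialization:** Given $N\ge1$, put $m=\lceil N/3\rceil$ and $k=N-m$. Choose $\eta>0$ such that

$$2\tau\eta+2\sqrt{\tau G\eta}\le\tfrac14\tau GN^{-3/2}.$$

**Step 1.** Take $s$ as in (1). Choose finitely many points $x^{(i)}\in\mathcal D$ and weights $\omega_i\ge0$ with sum $1$ such that

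$$\|x^{(i)}-y\|\le\eta,\qquad\|c\|\le\eta,\qquad\text{where }\ c:=\sum_i\omega_i\nabla_Mg(x^{(i)})-s.$$

**Step 2.** Draw $m$ independent indices from the distribution $(\omega_i)$. Call the oracle at the corresponding points, and let $\hat v$ be the mean of the $m$ subgradients returned.

**Step 3.** Run Algorithm 3.1 with $k$, $\hat v$ and $c$.

Step 1 is possible because $s\in\overline{\operatorname{conv}}\,S$. It involves only $g|_C$ and needs no call.

**Theorem 3.3.** *Under (B2), Algorithm 3.2 makes $N$ calls, and its output satisfies*

$$\mathbb E\,\Delta(T_q)\le2\tau GN^{-3/2}.$$

*Proof:* Let $v^{(i)}=\nabla^0g(x^{(i)})$ and $v=\sum_i\omega_iv^{(i)}$. The vector $P_Mv^{(i)}$ is a subgradient of $g|_C$ at a point of differentiability, so it equals $\nabla_Mg(x^{(i)})$. Thus $v\in s+c+M^\perp$, and (1) shows that $v\in B$. Next,

$$\varphi(v^{(i)})=g(y)+\langle v^{(i)},x^{(i)}-y\rangle-g(x^{(i)})\le2G\eta,$$

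so $\varphi(v)\le2G\eta$ by convexity.

The samples are independent, have mean $v$, and have norm at most $G$. Hence $\mathbb E\|\hat v-v\|^2\le G^2/m$. By Lemma 3.1,

$$\mathbb E\,\Delta(T_q)\le\frac{\tau G}{(2k+1)\sqrt m}+2\tau\eta+2\sqrt{\tau G\eta}.$$

Finally, $m\ge N/3$ and $2k+1\ge(4N-1)/3\ge N$. The right-hand side is therefore at most $(\sqrt3+\frac14)\tau GN^{-3/2}\le2\tau GN^{-3/2}$. ∎

**Remark 3.2.** For $N\ge18$, this bound is strictly below the deterministic lower bound of Theorem 3.2. It is a bound on oracle calls only: we make no claim about the arithmetic cost of Step 1.

## 4 Examples

**Example 4.1 (the effect on (SEG)).** Take $C$ and $g$ from Theorem 3.1, with $d=2N$ and the parameters leading to (5), and put

$$f(x,z)=g(z)-g(x).$$

This bifunction is monotone, continuous and convex in $z$, and $f(x,z)+f(z,z')=f(x,z')$. So conditions (A1)–(A5) of [18] hold, and the step size rule there gives $\tau_n\ge\tau_1$. The only solution of (EP) is $0$.

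Start at $x_0=x_1\in Y\setminus\{0\}$. Then $y_1=0$, and the exact scheme (SEG) gives $x_2=0$.

Now consider any deterministic implementation that selects its cuts $T_n$ from $g|_C$ and oracle answers, and obtains $x_{n+1}$ by the call $(w_n,\tau_n,T_n)$. It may keep all information from earlier iterations. By Theorem 3.1(iii), $g$ can be chosen so that every $x_{n+1}$ computed within the first $N$ calls satisfies

$$\|x_{n+1}\|+\|w_n\|\ge\frac{\tau_1G}{4N+3}.$$

Since $\|w_n\|\le(1+\theta)\|x_n\|+\theta\|x_{n-1}\|$, it follows that

$$\max\{\|x_{n-1}\|,\|x_n\|,\|x_{n+1}\|\}\ge\frac{\tau_1G}{2(1+\theta)(4N+3)}.$$

Thus the first subproblem finds the solution, but the half-space step loses it. The extragradient method, which solves both subproblems over $C$, reaches the solution in one iteration.

**Example 4.2 (the role of the maximum function).** Let $C\ne\{0\}$ be a subspace, let $w\perp C$, and let $g$ be any convex function with $g(x)=\|x\|$ on $C$. Then $y=0$.

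For a unit vector $x\in C$, the subgradients $v_\pm$ returned at $\pm x$ satisfy $P_Cv_\pm=\pm x$ and $\varphi(v_\pm)=0$. Hence $(v_++v_-)/2$ is admissible, and two calls give defect zero, however complicated $g$ is away from $C$. So primal information can remove the difficulty completely, and the choice of $g|_C$ in Theorem 3.1 matters.

**Example 4.3 (sampling on the hard instances).** For a $G$-Lipschitz function from Theorem 3.1, a call at $\xi_i$ returns the subgradient $a_{\pi^{-1}(i)}$. The mean over $N$ independent uniform indices therefore approximates $v^*$ with root mean square error at most $G/\sqrt N$. On the same family, the deterministic worst-case error is arbitrarily close to $G$. Calling all $d$ points gives $v^*$ exactly, so the dimension of this family has to grow at least linearly with $N$.

Table 1 evaluates the bounds of Theorems 3.2 and 3.3. The deterministic entries are exact, because the upper and lower bounds give the same integer.

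**Table 1: Calls for defect at most $\varepsilon\tau G$ under (B2), in the worst case over all dimensions**

| $\varepsilon$ | Deterministic: necessary and sufficient | Randomized: sufficient for the expected defect |
|---|---|---|
| $10^{-2}$ | 50 | 35 |
| $10^{-4}$ | 5,000 | 737 |
| $10^{-6}$ | 500,000 | 15,875 |

## 5 Conclusions

For nonsmooth bifunctions and high-dimensional feasible sets with empty interior, the half-space of the subgradient extragradient method is not a by-product of the first subproblem. Even with complete knowledge of that subproblem, the optimal deterministic defect after $N$ calls is $\tau G/(2N+1)$ under (B1), and it is asymptotically the same under (B2). Under (B2), randomization lowers the expected defect to $O(\tau GN^{-3/2})$.

Two questions remain. We have proved no lower bound for randomized methods, so the exponent $3/2$ may not be optimal. We also do not know the complexity for sets with interior, such as boxes, when proximal problems over $C$ are counted as calls.
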